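\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{Exact Non-Parametric Distribution of Anisotropy Statistics in Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ratio and the angle of geometric anisotropy of a planar Gaussian random field can be estimated from the spatial average of its gradient tensor. The known sampling distribution of these statistics is asymptotic, requires short-range correlations, and depends on the unknown covariance function. We obtain an exact distribution that is free of the covariance function. If the average is taken over an ellipse with the shape of the anisotropy, the estimation error is a Pearson random walk whose step lengths are computed from the data. Given these lengths, the joint density of the anisotropy statistics is an explicit Bessel integral, for every window size and every differentiable field. This yields confidence regions with exact coverage and an exact isotropy test based on finitely many sites. As the window grows, the exact region is contained, up to a negligible area, in the region that one would construct knowing the covariance function. No decay assumption is needed for this. For arbitrary scattered sites, we show that the non-parametric approximation of Petrakis and Hristopulos is not conservative in general, and we give a replacement with a coverage bound for every sample size.
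\end{abstract}

\section{Introduction}

Correlations in geological, environmental and image data often extend further in one direction than in another. The simplest model of this effect is geometric anisotropy, in which the contours of the covariance function are ellipses with a common aspect ratio $R^\ast$ and orientation $\theta^\ast$. These parameters are usually needed before a covariance model is chosen. Hence one wants error bounds for them that are valid whatever the covariance function is.

For differentiable spatial random fields (SRFs), estimates $(\hat R,\hat\theta)$ can be read from the averaged gradient tensor \citep{CH08}. \citet[Theorem~3]{PH} derived their asymptotic \emph{joint probability density function} (JPDF) for Gaussian SRFs with an integrable covariance function and a spectral density of order $|k|^{-3-\epsilon}$ at infinity. That density depends on the covariance function. By omitting the correlations between different sites, they obtained a non-parametric approximation and an isotropy test (their Theorems~4 and~5). They argued, with the support of simulations, that the approximation is conservative.

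Other non-parametric procedures in the plane are also calibrated by limit theorems. They include the subsampling test of \citet{GSC}, the tests reviewed by \citet{WH}, and the recent tests of \citet{EDD} and \citet{BHN}. For the level-set method initiated by \citet{Cab}, \citet{Ber} proved asymptotic normality and gave confidence intervals when the underlying isotropic covariance is known. \citet{ADD} estimated the variance from subwindows and obtained an asymptotic chi-square test that does not require the covariance. These methods cover types of data that we do not treat, but none of them has an exact level in a bounded window. On the sphere, isotropy can be tested through harmonic coefficients \citep{SGR}, and exact calibration is available \citep{KO}.

We show that the planar problem also has an exact solution. For suitably shaped sampling designs, we derive a conditional JPDF of $(\hat R,\hat\theta)$ that involves no limit, no approximation and no covariance function. We prove that the resulting confidence regions lose nothing to first order. To our knowledge, these are the first confidence regions for geometric anisotropy that are both exact and consistent when the covariance function is unrestricted.

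Several ingredients are known. The angular harmonics of an isotropic Gaussian field are independent \citep{Yad}. Randomizing Fourier phases is the method of surrogate data \citep{The}, which is exact for stationary Gaussian sequences on a circle \citep{Chan}. The law of the Pearson walk is due to \citet{Klu}, and \citet{SC} used walks formed from harmonic coefficients to examine maps of the microwave background. The new observation is that the traceless part of the gradient tensor is itself such a walk. In the asymptotic analysis we use the idea of \citet{MN} that an isotropic spectrum can replace correlation decay in a central limit theorem.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:jpdf} derives the exact JPDF, and Section~\ref{sec:cr} studies the confidence regions. Section~\ref{sec:test} gives the isotropy test and its power. Section~\ref{sec:scat} treats scattered sites, and Section~\ref{sec:disc} discusses extensions and limitations. The longer proofs are in the Appendices.

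\section{Preliminaries}
\label{sec:pre}

We identify $\mathbb R^2$ with $\mathbb C$. The superscript $t$ denotes the transpose, $J_m$ is the Bessel function of order $m$, and $\ell_p=-2\ln(1-p)$ for $0<p<1$. For a symmetric $2\times2$ matrix $Q$ we write $\tau(Q)=Q_{11}-Q_{22}+2iQ_{12}$. For complex random variables, $\Var x=\E|x-\E x|^2$.

For $0<R\le1$ and $-\pi/2\le\theta<\pi/2$, let $M(R,\theta)$ be the symmetric matrix with eigenvalue $1$ in the direction $\theta$ and eigenvalue $R$ in the perpendicular direction. We call such a matrix a \emph{candidate}. The restriction $R\le1$ is only a choice of labels for the two axes. Population values carry a star.

Throughout, $X$ is a non-constant, stationary, mean-square differentiable Gaussian SRF, and $Y(u)=X(M^\ast u)$ is isotropic. We use a measurable version of the gradient. Nothing else is assumed unless stated. Our procedures are unchanged when $X$ is multiplied by a constant, so we normalize $\E|\nabla Y|^2=1$. If $\mu$ is the spectral measure of $Y$, then $\nu(dk)=|k|^2\mu(dk)$ is a rotation invariant probability measure. We set
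\[
H(r)=\E\,\nabla Y(0)\nabla Y(r)^t=\int kk^t\,\ee^{ik\cdot r}\mu(dk),\qquad
h(r)=\tr H(r)=\int J_0(|k||r|)\,\nu(dk).
\]
The \emph{correlation length} is $\xi=(\Var Y/\E|\nabla Y|^2)^{1/2}$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\int|k|^{-s}\,\nu(dk)\le\xi^s,\qquad 0<s\le2.
\end{equation}

A \emph{design} is a probability measure $w$ on the plane. Given a design and a candidate $M$, the averaged gradient tensor is
\begin{equation}
\label{eq:Q}
\hat Q=\int\nabla X(Mu)\,\nabla X(Mu)^t\,w(du).
\end{equation}
The average over fixed sites $s_1,\dots,s_N$ corresponds to $w$ uniform on the points $M^{-1}s_j$. Since $\E\hat Q=\frac12(M^\ast)^{-2}$, the \emph{anisotropy statistics} are defined by $\hat Q\propto M(\hat R,\hat\theta)^{-2}$. They are the statistics of \citet{PH}. Let $Z(u)$ be the vector $M\nabla X(Mu)$, regarded as a complex number, and put
\[
S=\int|Z|^2dw=\tr(M\hat QM),\qquad T=\int Z^2dw=\tau(M\hat QM).
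\]

We measure the deviation of a candidate from the truth by
\begin{equation}
\label{eq:zeta}
\zeta(R,\theta)=\frac{\tau(M^\ast M^{-2}M^\ast)}{\tr(M^\ast M^{-2}M^\ast)}.
\end{equation}
This is a homeomorphism from the set of candidates onto the open unit disc, and it sends $M^\ast$ to $0$. Areas of sets of candidates refer to this coordinate. From $(\tr Q)^2-|\tau(Q)|^2=4\det Q$ we obtain
\begin{equation}
\label{eq:mod}
\sqrt{1-|\zeta|^2}=\frac{4RR^\ast}{(1+R^2)(1+R^{\ast2})-(1-R^2)(1-R^{\ast2})\cos2(\theta-\theta^\ast)}.
\end{equation}
If $M=M^\ast$ in~\eqref{eq:Q}, the estimation error is $\hat\zeta=\zeta(\hat R,\hat\theta)=T/S$.

\section{Exact Joint PDF of Anisotropy Statistics}
\label{sec:jpdf}

\subsection{Effective Sample Size}

The precision of the estimates is governed by
\begin{equation}
\label{eq:Neff}
\Ne=\Big[\iint h(u-u')^2\,w(du)\,w(du')\Big]^{-1},\qquad \sigma^2=\frac{2}{\Ne}.
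\end{equation}

\begin{lemma}[Effective sample size]
\label{lem:Neff}
If $M=M^\ast$, then $\E S=1$, $\E T=0$ and $\E|T|^2=\sigma^2$. If $w$ is uniform on $N$ points, then $\Ne\le N$.
\end{lemma}

\begin{proof}
We have $\E Z(u)^2=0$ and $\E Z(u)\overline{Z(u')}=h(u-u')$. Isserlis' formula gives $\E Z(u)^2\overline{Z(u')}{}^2=2h(u-u')^2$. For $N$ points, the diagonal contributes $1/N$ to the integral in~\eqref{eq:Neff}, and the other terms are nonnegative.
\end{proof}

In the coordinate~\eqref{eq:zeta}, the non-parametric probability region of \citet{PH} is
\begin{equation}
\label{eq:PH}
N|\hat\zeta|^2/(1+|\hat\zeta|^2)\le\ell_p .
\end{equation}
It uses $N$ in place of $\Ne$, so by Lemma~\ref{lem:Neff} it can only understate the variance of $T$. For example, take the covariance $\ee^{-|r|^2}$ and let the sites fill a growing square in a lattice of step $a$. Then $h(r)=(1-|r|^2)\ee^{-|r|^2}$, the variable $\sqrt N\hat\zeta$ is asymptotically Gaussian \citep[Lemma~2]{PH}, and $N/\Ne\to\sum_{r\in a\mathbb Z^2}h(r)^2$. This sum is asymptotic to $\pi/(4a^2)$ as $a\to0$. Hence the limiting probability of~\eqref{eq:PH} tends to zero with $a$. For $a=1/4$ and $p=0.95$ it is about $0.21$. Thus~\eqref{eq:PH} is not conservative in general. This conclusion concerns exact gradients, as in the theorems of that paper; its simulations use interpolated surfaces.

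\subsection{Angular Decomposition of the Gradient Tensor}

Let $\G$ be either the group of all rotations about the origin (we then write $n=\infty$) or its subgroup of order $n\ge5$. Integrals over $\G$ are averages. A \emph{ring design} is a design that is invariant under $\G$. The main examples are the uniform measure on a disc and the uniform measure on the vertices of several concentric regular $n$-gons.

For $m\in\mathbb Z$, taken modulo $n$ if $n<\infty$, define
\[
\Pi_mf(u)=\int_\G\ee^{-im\psi}f(\ee^{i\psi}u)\,d\psi .
\]
These are mutually orthogonal projections on $L^2(w)$ that sum to the identity. For $0\le m\le n/2$, let $P_m=\Pi_m+\Pi_{-m}$, or $P_m=\Pi_m$ if $m\equiv-m$. Each $P_m$ maps real functions to real functions. Therefore
\begin{equation}
\label{eq:steps}
T=\sum_mT_m,\qquad T_m=\int(P_mZ)^2\,dw,\qquad\sum_m|T_m|\le S .
\end{equation}
We call the $T_m$ the \emph{steps}. Put $\bar m=\lfloor(n-3)/2\rfloor$ and
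\[
T^\circ=\sum_{m\le\bar m}T_m,\qquad S^\circ=\sum_{m\le\bar m}\int|P_mZ|^2dw,\qquad\rho_m=|T_m|/S^\circ\quad(0\le m\le\bar m),
\]
with the convention $0/0=0$. If $n=\infty$, then $T^\circ=T$ and $S^\circ=S$. If $n<\infty$, at most two steps are omitted. In that case we remove the same highest harmonics from the gradient in~\eqref{eq:Q} before computing $(\hat R,\hat\theta)$. In both cases $\hat\zeta=T^\circ/S^\circ$ when $M=M^\ast$.

\begin{lemma}[Directions of the steps]
\label{lem:phase}
Let $w$ be a ring design. Let $Z$ be any random element of $L^2(w)$ with jointly Gaussian real and imaginary parts, such that
\begin{equation}
\label{eq:equiv}
\ee^{-i\psi}Z(\ee^{i\psi}\,\cdot\,)\text{ has the law of }Z\text{ for every }\psi\in\G .
\end{equation}
Given $S^\circ$ and $(|T_m|)_{m\le\bar m}$, the steps $T_m$, $m\le\bar m$, are independent, and each is uniformly distributed on its circle about the origin.
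\end{lemma}

\begin{proof}
See Appendix~A. A rotation turns all steps through the same angle. The Gaussian law has many more symmetries, and they turn each step separately.
\end{proof}

\subsection{Joint PDF}

Let $\Phi_0,\Phi_1,\dots$ be independent and uniform on $[0,2\pi)$.

\begin{theorem}[Exact non-parametric JPDF]
\label{th:jpdf}
Let $w$ be a ring design and $M=M^\ast$. Given $\rho=(\rho_m)$, the error $\hat\zeta$ has the law of $\sum_{m\le\bar m}\rho_m\ee^{i\Phi_m}$. If at least five of the $\rho_m$ are nonzero, the conditional JPDF of $(\hat R,\hat\theta)$ is
\begin{equation}
\label{eq:jpdf}
f(R,\theta\mid\rho)=\frac{1-R^2}{2\pi R^2}\,(1-|\zeta|^2)^{3/2}\int_0^\infty J_0(x|\zeta|)\prod_{m\le\bar m}J_0(x\rho_m)\;x\,dx ,
\end{equation}
where $|\zeta|$ is given by~\eqref{eq:mod}. All the $\rho_m$ are nonzero almost surely if $w$ is uniform on a disc, or if $w$ is uniform on finitely many $n$-gons and the sampled gradients have a nonsingular joint covariance matrix.
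\end{theorem}

\begin{proof}
Here $Z$ is the gradient of $Y$. The field $Y(\ee^{i\psi}\,\cdot\,)$ has the law of $Y$, and its gradient is $\ee^{-i\psi}Z(\ee^{i\psi}\,\cdot\,)$. So~\eqref{eq:equiv} holds, and Lemma~\ref{lem:phase} gives the first claim.

The characteristic function of the walk is $\prod_mJ_0(|x|\rho_m)$, $x\in\mathbb R^2$. With five nonzero steps it is $O(|x|^{-5/2})$. By Fourier inversion, the density of $\hat\zeta$ is $(2\pi)^{-1}$ times the integral in~\eqref{eq:jpdf}, which is Kluyver's formula.

It remains to find the Jacobian. If $M^\ast=I$, then $\zeta=-\ee^{2i\theta}(1-R^2)/(1+R^2)$, and differentiation gives
\[
(1-|\zeta|^2)^{-3/2}\,d^2\zeta=R^{-2}(1-R^2)\,dR\,d\theta .
\]
The left side is the hyperbolic area element in the Klein disc. The map $Q\mapsto M^\ast QM^\ast/\det M^\ast$ is linear and preserves $(\tr Q)^2-|\tau(Q)|^2$, so it acts on $\tau(Q)/\tr Q$ as a hyperbolic isometry. The identity therefore holds for every $M^\ast$.

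For the last claim, recall that a non-constant Gaussian quadratic form has no atoms. This settles the finite case. For the disc, the Jacobi--Anger expansion gives $\E\|\Pi_mZ\|^2=\iint J_m(|k||u|)^2\,w(du)\nu(dk)>0$. Hence $\Var T_m>0$ by~\eqref{eq:varTm} below.
\end{proof}

The covariance function affects the distribution of $(\hat R,\hat\theta)$ only through the step lengths. For any hypothesized value of $(R^\ast,\theta^\ast)$, these lengths are obtained from the data by Fourier transforms along the rings.

\section{Non-parametric Confidence Regions}
\label{sec:cr}

For a summable nonnegative sequence $a$, let $q_p(a)$ be the smallest $p$-quantile of $|\sum a_m\ee^{i\Phi_m}|$. For a ring design, define
\begin{equation}
\label{eq:region}
\cC_p=\Big\{M:\ |T^\circ(M)|\le q_p\big((|T_m(M)|)_{m\le\bar m}\big)\Big\}.
\end{equation}
By Theorem~\ref{th:jpdf}, $\Prob(M^\ast\in\cC_p)\ge p$. Equality holds if almost surely two steps are nonzero, because the walk then has an absolutely continuous law.

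Now let $w$ be uniform on the disc $D$ of radius $L$ about the origin. The candidate $M$ is examined on the ellipse $MD\subset D$, so $\cC_p$ is computed from the gradient in $D$ alone. We compare it with
\[
\cE_p=\{M:\ \Ne|\zeta-\hat\zeta|^2\le\ell_p\},
\]
where $\hat\zeta$ is computed on $M^\ast D$. This is the normal-approximation region available to someone who is given both the adapted window and the true variance. It is the part of the unit disc that lies in a disc of area $\pi\ell_p/\Ne$.

\begin{theorem}[Coverage and size]
\label{th:region}
Let $w$ be uniform on $D$. The following hold for every SRF of Section~\ref{sec:pre}.
\begin{enumerate}
\item[(i)] $\Prob(M^\ast\in\cC_p)=p$ for every $L>0$.
\item[(ii)] $\Ne\ge L/(2\xi)$. There is a constant $C_p$, depending only on $p$, such that
\[
\E\area(\cC_p)\le C_p/\Ne\qquad\text{whenever }L\ge C_p\xi .
\]
\item[(iii)] As $L\to\infty$, the error $\sqrt{\Ne}\,\hat\zeta$ converges in law to a standard bivariate normal vector. The step lengths at $M^\ast$ satisfy $\frac12\Ne\sum\rho_m^2\to1$ in probability. Moreover,
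\[
\E\area(\cC_p\setminus\cE_p)=o(1/\Ne).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:jpdf}. Parts (ii) and (iii) are proved in Appendix~C. The main point is that, for a false candidate, the mean of $T$ is spread over many steps, so that it has little effect on the threshold in~\eqref{eq:region}.
\end{proof}

If $h$ is square integrable, then $\Ne\sim\pi L^2/\int h^2$. For the covariance $J_0(|r|)$, $\Ne$ has order $L$ only, so the lower bound in (ii) has the best possible order. The region adapts to both cases without a block size or a bandwidth. Part (iii) also shows that, for this design, asymptotic normality needs neither the short-range condition nor the spectral decay condition of \citet{PH}.

\section{Exact Test of Isotropy}
\label{sec:test}

To test isotropy only the candidate $M=I$ is needed, and finitely many sites suffice. The test rejects when $I\notin\cC_p$. Let $\chi^2_2(\gamma)$ denote a chi-square variable with two degrees of freedom and noncentrality $\gamma$.

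\begin{theorem}[Level and power]
\label{th:test}
Let $w$ be uniform on $N$ sites that form regular $n$-gons centered at the origin, with $n\ge5$.
\begin{enumerate}
\item[(i)] If $R^\ast=1$, the rejection probability is at most $1-p$. It equals $1-p$ if the sampled gradients have a nonsingular joint covariance matrix.
\item[(ii)] Fix the law of $Y$. Assume that $H$ is $C^1$ away from the origin and that, for some $\epsilon>0$,
\begin{equation}
\label{eq:decay}
\|H(r)\|+|r|\,\|\nabla H(r)\|\le C(1+|r|)^{-2-\epsilon}.
\end{equation}
Let $n\to\infty$, with the distances between sites and the ratio $R^\ast$ bounded away from zero. If $\Ne(1-R^\ast)^2\to\gamma<\infty$, the lower limit of the power is at least $\Prob(\chi_2^2(\gamma)>\ell_p)$. If $\Ne(1-R^\ast)^2\to\infty$, the power tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:jpdf}, since $\bar m\ge1$. Part (ii) is proved in Appendix~D.
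\end{proof}

Condition~\eqref{eq:decay} is used only for the power. It holds for the Gaussian and rational quadratic models, and for Mat\'ern models with smoothness greater than one. The proof shows that $\Ne$ has order $N$, and that the bound in (ii) is the limiting power of the test $\Ne|T/S|^2>\ell_p$, which requires the covariance function.

\section{Application to Scattered Sites}
\label{sec:scat}

\subsection{An Obstruction to Exact Tests}

For tests based on field values, some regularity of the design is necessary for exactness.

\begin{lemma}[Generic sites]
\label{lem:generic}
Let the distances between pairs of distinct sites $s_1,\dots,s_N$ all be different. Suppose that a test based on $X(s_1),\dots,X(s_N)$ rejects with probability $\alpha$ for every smooth, centered, isotropic Gaussian SRF. Then it rejects with probability $\alpha$ for every centered stationary Gaussian SRF whose covariance matrix at the sites is nonsingular.
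\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of symmetric $N\times N$ matrices with constant diagonal. The positive definite matrices $(\ee^{-x|s_j-s_l|^2})_{j,l}$, $x>0$, span $\mathcal V$, because exponentials with different rates are linearly independent. Their positive combinations are isotropic covariance matrices and contain an open subset of $\mathcal V$. The rejection probability is real analytic on the convex set of positive definite matrices in $\mathcal V$. Hence it is constant on that set.
\end{proof}

\subsection{A Conservative Region}

We return to the setting of \citet{PH}, in which gradients are observed at arbitrary fixed sites. For a candidate $M$, let $w$ be uniform on $u_j=M^{-1}s_j$, so that $\hat Q$ does not depend on $M$. The angular average of the periodogram of $Z$ is
\[
\Psi(k)=\frac1{N^2}\sum_{j,l}Z(u_j)\overline{Z(u_l)}\,J_0(k|u_j-u_l|)\ \ge0 .
\]
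We replace $N$ by the observable quantity $\check N=S/\sup_{k\ge0}\Psi(k)$ and define, for $x>0$,
\[
\cC'_x=\{M:\ \check N\,|T/S|^2\le2x\}.
\]
Let $\Gamma=\max_j\sum_l|h((M^\ast)^{-1}(s_j-s_l))|$.

\begin{theorem}[Arbitrary sites]
\label{th:scat}
\leavevmode
\begin{enumerate}
\item[(i)] For every $N$, every set of sites and every covariance function, $\Prob(M^\ast\notin\cC'_x)\le4x^{-1/3}$.
\item[(ii)] If $N\to\infty$ and $\Gamma=o(\sqrt N)$, then $\limsup\Prob(M^\ast\notin\cC'_x)\le\Prob(\chi^2_1>x)$ for $x\ge1.54$.
\item[(iii)] Fix $X$. Suppose that $\Gamma$ is bounded and that the distances between sites lie in $[a,A\sqrt N]$ for fixed $a,A>0$. Any sequence of candidates with $R$ bounded away from zero and $\sqrt N|\zeta|\to\infty$ is excluded from $\cC'_x$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~E. The integral of $\Psi$ against the unknown measure $\nu$ is an unbiased estimate of $1/\Ne$, and it cannot exceed $\sup\Psi$.
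\end{proof}

Thus one region is both valid in finite samples and able to resolve anisotropy at the scale $N^{-1/2}$. The constant in (i) is too large for practical use. In large samples, (ii) gives at least $95\%$ coverage with $x=3.85$.

\section{Discussion and Conclusions}
\label{sec:disc}

We have replaced the asymptotic JPDF of the anisotropy statistics, and its non-parametric approximation, by the exact conditional density~\eqref{eq:jpdf}. To examine a candidate, one (i) samples the gradient on concentric ellipses of the candidate's shape, (ii) Fourier transforms it along each ellipse, (iii) forms the steps~\eqref{eq:steps}, and (iv) compares the length of their sum with the quantile of a Pearson walk with the same step lengths.

Lemma~\ref{lem:phase} uses only Gaussianity and~\eqref{eq:equiv}. It therefore applies to two cases that \citet{PH} left for future work. The first is that of non-differentiable fields. On a finite ring design, take
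\[
Z(u)=\sum_{u':\,|u'-u|\le r_0}(u'-u)\,[X(Mu')-X(Mu)],
\]
where $u'$ runs over the design and $r_0$ is fixed. This satisfies~\eqref{eq:equiv} at $M=M^\ast$. The test of Section~\ref{sec:test} then keeps its level using field values only, for every isotropic covariance function, with or without a nugget. The second case is dimension $d>2$. With $w$ uniform on a ball, the proof of Lemma~\ref{lem:phase} applies to $Z=\partial_jY+i\partial_lY$ and the rotations of the $(j,l)$ plane. Intersecting the $\binom d2$ resulting regions, each of level $1-(1-p)/\binom d2$, gives coverage at least $p$. We do not claim power bounds for these two extensions.

The results have limitations. The proof of exactness relies on Gaussianity and on a ring design. The region~\eqref{eq:region} needs the gradient on a different ellipse for each candidate, so it is suited to densely observed fields. The comparison in Theorem~\ref{th:region} is with the same statistic on $M^\ast D$, which occupies a fraction $R^\ast$ of $D$; it is not a claim of optimality among all estimators. For scattered sites, it would be useful to find a region that is valid in finite samples and also attains the sharp asymptotic constant.

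\section*{Appendix A: Proof of Lemma~\ref{lem:phase}}

Write $Z_m=\Pi_mZ$. By~\eqref{eq:equiv}, the family $(\ee^{i(m-1)\psi}Z_m)_m$ has the law of $(Z_m)_m$ for every $\psi\in\G$. Let $x_m=\int Z_mf\,dw$ and $y_l=\int Z_lg\,dw$, with $f,g\in L^2(w)$. Comparing moments before and after the rotation gives
\[
\E x_m=0\ \text{ unless }m\equiv1,\qquad
\E x_m\bar y_l=0\ \text{ unless }m\equiv l,\qquad
\E x_my_l=0\ \text{ unless }m+l\equiv2 .
\]
Let $(\alpha_j)$ be real numbers, indexed in the same way as the $\Pi_j$, with $\alpha_{-j}=-\alpha_j$. The transformation
\[
Z_m\longmapsto\ee^{i\alpha_{m-1}}Z_m
\]
leaves each of the remaining moments unchanged. Since $Z$ is Gaussian, it preserves the law of $Z$. It also preserves $S^\circ$.

By the invariance of $w$, we have $\int Z_mZ_l\,dw=0$ unless $m+l\equiv0$. Hence $T_0=\int Z_0^2\,dw$, and $T_m=2\int Z_mZ_{-m}\,dw$ for $1\le m\le\bar m$. The transformation multiplies $T_0$ by $\ee^{-2i\alpha_1}$ and $T_m$ by $\ee^{i(\alpha_{m-1}-\alpha_{m+1})}$.

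Given arbitrary angles $\phi_m$, $0\le m\le\bar m$, choose
\[
\alpha_0=0,\qquad\alpha_1=-\phi_0/2,\qquad\alpha_{m+1}=\alpha_{m-1}-\phi_m\quad(1\le m\le\bar m).
\]
Extend this choice by oddness, and by zero at any remaining index. This is consistent for finite $n$, because $2\bar m+3\le n$ makes the indices $0,\pm1,\dots,\pm(\bar m+1)$ distinct.

It follows that $(S^\circ,(\ee^{i\phi_m}T_m)_{m\le\bar m})$ has the law of $(S^\circ,(T_m)_{m\le\bar m})$ for every deterministic sequence $(\phi_m)$. The same is then true when the $\phi_m$ are independent uniform angles, independent of $Z$. In that case, given $Z$, the variables $\ee^{i\phi_m}T_m$ are independent and uniform on circles of radii $|T_m|$. This proves the lemma. \qed

\section*{Appendix B: Fluctuations of the Steps}
\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}

\textit{Arbitrary designs.} For a candidate $M$, put $B=(M^\ast)^{-1}M$, so that $Z(u)=B^t\nabla Y(Bu)$. Let $\beta_1\ge\beta_2$ be the singular values of $B$. We have $\beta_1\ge1$, since $\|M\|=1$ and $(M^\ast)^{-1}\ge I$. Also $\zeta=-\tau(BB^t)/\tr(BB^t)$. Hence
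\begin{equation}
\label{eq:mean}
\E T=\frac{\tau(B^tB)}2,\qquad|\E T|=\frac{\beta_1^2-\beta_2^2}{2}\ge\frac{\beta_1^2|\zeta|}2,\qquad\frac{\beta_2^2}{\beta_1^2}=\frac{1-|\zeta|}{1+|\zeta|}.
\end{equation}

Let $K$ be the operator on $L^2(w)$ with kernel $\E Z(u)\overline{Z(u')}$. This kernel is real, because $H(r)$ is symmetric. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm, and set
\[
\lambda=\|K\|,\qquad v=2\|K\|_\HS^2=\Var T .
\]
Let $\Sigma$ and $\Sigma'$ be the covariance operators of $Z$ and $iZ$ on the real space $L^2(w;\mathbb R^2)$. They are nonnegative and orthogonally equivalent, and the symmetry of $H(r)$ gives $\Sigma+\Sigma'=K\oplus K$. Therefore
\begin{equation}
\label{eq:Sigma}
\|\Sigma\|\le\lambda\le2\|\Sigma\|,\qquad2\|\Sigma\|_\HS^2\le v .
\end{equation}

For a bounded symmetric operator $A$, the form $\langle Z,AZ\rangle$ has the law of $\sum a_jg_j^2$. Here the $g_j$ are independent standard normal variables and the $a_j$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Consequently,
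\begin{equation}
\label{eq:qf}
\Var\langle Z,AZ\rangle\le\min\big(\|A\|^2v,\ 2\lambda^2\|A\|_\HS^2\big),
\end{equation}
and the fourth central moment is at most $15$ times the squared variance. In particular, $S$ and the entries of $M\hat QM$ have variance at most $v$. For $\mathrm{Re}(\ee^{i\phi}T)$ we have $\|A\|=1$ and $|a_j|\le\lambda$. So if $\lambda=o(\sqrt v)$, Lyapunov's theorem shows that every subsequential limit of $(T-\E T)/\sqrt v$ is centered Gaussian, with convergence of second moments.

\medskip
\textit{Ring designs.} Let $\bT=(T_m)$ contain all the steps, including any omitted ones, and let $\eta=\sup_m\E\|P_mZ\|^2$. Define
\[
F(\psi)=\E\int Z(u)Z(\ee^{i\psi}u)\,w(du),\qquad G(\psi)=\E\int\overline{Z(u)}Z(\ee^{i\psi}u)\,w(du).
\]
Their Fourier coefficients are $\E\int Z_mZ_{-m}\,dw$ and $\E\|Z_m\|^2$, respectively. Hence
\begin{equation}
\label{eq:FG}
\|\E\bT\|_2^2\le2\int_\G|F|^2d\psi,\qquad\eta\le2\int_\G|G|\,d\psi .
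\end{equation}
Since $P_mKP_m$ has a real kernel, Isserlis' formula gives
\begin{equation}
\label{eq:varTm}
\Var T_m=2\|P_mKP_m\|_\HS^2\le2\lambda\eta,\qquad\sum_m\Var T_m\le v .
\end{equation}
The last inequality is an equality for $M=M^\ast$, because $K$ then commutes with each $P_m$. The fourth moment bound and Minkowski's inequality give
\begin{equation}
\label{eq:fourth}
\E|T-\E T|^4\le15v^2,\qquad\E\|\bT-\E\bT\|_2^4\le15v^2,\qquad\E\|\bT-\E\bT\|_\infty^4\le30\lambda\eta v .
\end{equation}
For the last bound, replace the supremum by the sum over $m$ and use~\eqref{eq:varTm}.

Chebyshev's inequality gives $q_p(a)\le(1-p)^{-1/2}\|a\|_2$. Lindeberg's theorem gives $q_p(a)/\|a\|_2\to\sqrt{\ell_p/2}$ as $\|a\|_\infty/\|a\|_2\to0$. Together these imply that for every $\epsilon>0$ there is $C_{p,\epsilon}$ with
\begin{equation}
\label{eq:quant}
q_p(a)\le\big(\sqrt{\ell_p/2}+\epsilon\big)\|a\|_2+C_{p,\epsilon}\|a\|_\infty\quad\text{for all }a .
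\end{equation}

\begin{lemma}[Threshold]
\label{lem:thr}
Consider a sequence of fields, ring designs and candidates for which
\[
\lambda=o(\sqrt v),\qquad\lambda\eta=o(v),\qquad\|\E\bT\|_2=o(\sqrt v).
\]
Then $\|\bT\|_\infty=o_P(\sqrt v)$, and the threshold in~\eqref{eq:region} is at most $(1+o_P(1))\sqrt{v\ell_p/2}$. If $M=M^\ast$, then also $\|\bT\|_2^2/v\to1$ in probability.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:fourth}. By~\eqref{eq:Sigma},
\[
\sum_m\Var\|P_mZ\|^2=2\sum_m\|P_m\Sigma P_m\|_\HS^2\le v ,
\]
so $\E\sup_m\|P_mZ\|^2\le\eta+\sqrt v$. The derivative of the map $Z\mapsto\bT$ in the direction $z$ is $(2\int P_mZ\,P_mz\,dw)_m$. Its $\ell^2$ norm is at most $2\|z\|\sup_m\|P_mZ\|$.

We use the Gaussian Poincar\'e inequality $\Var f(Z)\le\|\Sigma\|\,\E\|\nabla f(Z)\|^2$ \citep{Bog}. Applying it to $f=(\|\bT\|_2^2+\delta)^{1/2}$ and letting $\delta\to0$, we obtain
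\[
\Var\|\bT\|_2\le4\lambda(\eta+\sqrt v)=o(v).
\]
By~\eqref{eq:varTm}, $\E\|\bT\|_2^2\le v+o(v)$, and $\E\|\bT\|_2^2\ge v$ if $M=M^\ast$. The remaining claims follow from these bounds and~\eqref{eq:quant}.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{th:region}}
\renewcommand{\theequation}{C-\arabic{equation}}
\setcounter{equation}{0}

Here $C$ denotes absolute constants and $C_p$ denotes constants that depend only on $p$. Put $b(x)=2J_1(x)/x$, so that $\int\ee^{ik\cdot u}w(du)=b(L|k|)$. The standard bounds for Bessel functions give $|b(x)|\le C(1+x)^{-3/2}$. Since $xb'(x)=-2J_2(x)$, they also give $|b(x)|+|xb'(x)|\le Cx^{-1/3}$ for $x>0$. We write $\kappa$ for $B^tk$, regarded as a complex number.

\medskip
\textit{Step 1: Means of the steps.} With $y=2L|\sin(\psi/2)|$, the spectral representation gives
\[
F(\psi)=\int\kappa^2\,b(y|\kappa|)\,\mu(dk),\qquad G(\psi)=\int|\kappa|^2\,b(y|\kappa|)\,\mu(dk).
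\]
The function $g(z)=z^2b(y|z|)$ satisfies $|\nabla g(z)|\le C|z|^{2/3}y^{-1/3}$. By the polar decomposition, there is a rotation $O$ with $\|B^t-\beta_1O\|=\beta_1-\beta_2$. The isotropy of $\mu$ gives $\int g(\beta_1Ok)\,\mu(dk)=0$. Subtracting this from $F$ and using~\eqref{eq:jensen}, \eqref{eq:mean} and $\beta_1\ge1$, we get
\[
|F(\psi)|\le C(\beta_1-\beta_2)\beta_1^{2/3}y^{-1/3}\int|k|^{5/3}\mu(dk)\le C|\E T|\,(\xi/y)^{1/3}.
\]
The function $|\sin(\psi/2)|^{-2/3}$ is integrable. Also $\int_\G|b(y|\kappa|)|\,d\psi\le C/(L|\kappa|)$. Thus~\eqref{eq:FG} and~\eqref{eq:jensen} yield
\begin{equation}
\label{eq:spread}
\|\E\bT\|_2\le C(\xi/L)^{1/3}|\E T|,\qquad\eta\le C\beta_1\xi/L .
\end{equation}

\textit{Step 2: Variances.} From $|J_0(x)|\le x^{-1/2}$ and~\eqref{eq:jensen} we get $h(r)^2\le\min(1,\xi/|r|)$. Since $\int|u-u'|^{-1}w(du')\le2/L$, it follows that $\Ne\ge L/(2\xi)$.

For a bounded measurable set $W$ of area $|W|$, put $V(W)=2\int_W\int_Wh(u-u')^2\,du\,du'$. Then $\sigma^2=V(D)/|D|^2$. The function $V$ is increasing in $W$ and translation invariant. It is the second moment of $\int_W(\partial_1Y+i\partial_2Y)^2du$, so $\sqrt V$ is subadditive. Since $|\kappa|\le\beta_1|k|$,
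\begin{equation}
\label{eq:vB}
v=2\iint|\kappa|^2|\kappa'|^2\,b(L|\kappa-\kappa'|)^2\,\mu(dk)\mu(dk')\le\beta_1^4\,\frac{V(BD)}{|BD|^2}.
\end{equation}
The ellipse $BD$ has area $\beta_1\beta_2|D|$ and is covered by $C\beta_1\max(1,\beta_2)$ translates of $D$. Using $\min(1,\beta_2)\ge\beta_2/\beta_1$ and~\eqref{eq:mean}, we find $v\le C\beta_1^4\sigma^2/(1-|\zeta|)$.

Next, there is a unit vector $\omega$ with $|Br|\ge|\omega\cdot r|$ for all $r$. So~\eqref{eq:vB} also gives $v\le2\beta_1^4\epsilon_L$, where
\[
\epsilon_L=\iint\min\big(1,\ \xi/|\omega\cdot(u-u')|\big)\,w(du)\,w(du')\le1 .
\]
The number $\epsilon_L$ does not depend on $\omega$, and it tends to zero as $L\to\infty$.

\medskip
\textit{Step 3: Proof of (ii).} If $M\in\cC_p$, then $|T|\le(1-p)^{-1/2}\|\bT\|_2$. For $L\ge C_p\xi$, this and~\eqref{eq:spread} imply
\[
\tfrac12|\E T|\le|T-\E T|+(1-p)^{-1/2}\|\bT-\E\bT\|_2 .
\]
By Markov's inequality and~\eqref{eq:fourth}, the probability of this event is at most $C_pv^2/|\E T|^4$. Step~2 and~\eqref{eq:mean} therefore give
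\begin{equation}
\label{eq:tail}
\Prob(M\in\cC_p)\le
\begin{cases}
C_p\min\big(1,\ \sigma^4/|\zeta|^4\big),&|\zeta|\le1/2,\\[2pt]
C_p\min\big(\epsilon_L^2,\ \sigma^4/(1-|\zeta|)^2\big),&|\zeta|>1/2 .
\end{cases}
\end{equation}
By Fubini's theorem, as in \citet{Pratt}, the expected area is the integral of this probability over $\zeta$. The first range contributes at most $C_p\sigma^2$ and the second at most $C_p\epsilon_L\sigma^2$. This proves (ii).

\medskip
\textit{Step 4: Nearby candidates.} Fix the field and $z\in\mathbb C$, and let $L\to\infty$. Take the candidate with $\zeta=\sigma z$. Since $\sigma\to0$, we have $B\to I$. The matrices $B^tB$ and $BB^t$ are conjugate by a rotation that tends to $I$. Hence~\eqref{eq:mean} gives $\E T=-\zeta+o(\sigma)$.

Put $\Delta(W)=\int_W(\nabla Y\nabla Y^t-I/2)\,du$. Then $T-\E T=\tau(B^t\Delta(BD)B)/|BD|$. By~\eqref{eq:qf}, applied to the uniform design on $W$, the entries of $\Delta(W)$ have variance at most $V(W)$. For $W\subset2D$,
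\[
V(W)\le2|W|\int_{4D}h^2\le\frac{|W|}{|D|}V(5D)\le C\frac{|W|}{|D|}V(D).
\]
The sets $BD\setminus D$ and $D\setminus BD$ have area $o(|D|)$. So $\Delta(BD)-\Delta(D)$ is $o(\sigma|D|)$ in $L^2(\Prob)$. Therefore
\begin{equation}
\label{eq:local}
T(M)=T(M^\ast)-\zeta+o(\sigma)\ \text{ in }L^2(\Prob),\qquad v/\sigma^2\to1 .
\end{equation}

\textit{Step 5: The conditions of Lemma~\ref{lem:thr}.} We keep the candidates of Step~4. Since $V(D)\ge\frac12|D|\int_{D/2}h^2$, the product $L\sigma$ is bounded away from zero. By~\eqref{eq:spread}, $\eta=O(\sigma)$ and $\|\E\bT\|_2=o(\sigma)$. It remains to show that $\lambda=o(\sigma)$.

We have $K=AA^\ast$, where $A:L^2(\nu)\to L^2(w)$ is given by
\[
Af(u)=\int\ee^{ik\cdot Bu}\,\frac{|\kappa|}{|k|}\,f(k)\,\nu(dk).
\]
For $B$ near $I$, the uniform density on $BD$ is at most $C$ times the normal density with covariance $L^2I$. Integrating against the latter gives
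\[
\|Af\|^2\le C\iint|f(k)||f(k')|\,\ee^{-L^2|k-k'|^2/2}\,\nu(dk)\nu(dk').
\]
Let $U_x$ be the disc of radius $1/L$ about $x$. Apply the Schur test and cover the plane by such discs centered on a square grid of step $1/L$. This gives $\lambda\le C\sup_x\nu(U_x)$.

Fix an integer $\Lambda\ge2$. If $|x|\le\Lambda/L$, then $\nu(U_x)\le(\Lambda+1)^2\xi^2/L^2=o(\sigma)$. If $|x|>\Lambda/L$, the rotations of $U_x$ by multiples of $2\pi/\Lambda$ are disjoint and have equal mass. Since $b\ge1/2$ on $[0,2]$,
\[
\sigma^2=2\iint b(L|k-k'|)^2\,\nu(dk)\nu(dk')\ge\tfrac12\Lambda\,\nu(U_x)^2 .
\]
Hence $\limsup\lambda/\sigma\le C\Lambda^{-1/2}$ for every $\Lambda$, and so $\lambda=o(\sigma)$.

\medskip
\textit{Step 6: Proof of (iii).} First take $z=0$. Then $S\to1$ in probability, because $\Var S\le\sigma^2$. Lemma~\ref{lem:thr} gives $\|\rho\|_2/\sigma\to1$ and $\|\rho\|_\infty/\sigma\to0$ in probability. Theorem~\ref{th:jpdf} and Lindeberg's theorem, applied conditionally on $\rho$, give the normal limit of $\sqrt{\Ne}\,\hat\zeta$.

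For general $z$, \eqref{eq:local} now gives $T(M)=\hat\zeta-\sigma z+o_P(\sigma)$. By Lemma~\ref{lem:thr}, the event $M\in\cC_p\setminus\cE_p$ implies
\[
\sqrt{\ell_p/2}<|\hat\zeta/\sigma-z|\le\sqrt{\ell_p/2}+o_P(1).
\]
Its probability tends to zero, because the limit law of $\hat\zeta/\sigma$ has a density. On $|\zeta|\le1/2$, \eqref{eq:tail} bounds this probability by the integrable function $C_p\min(1,|z|^{-4})$. By dominated convergence in $z$, this range contributes $o(\sigma^2)$ to $\E\area(\cC_p\setminus\cE_p)$. The range $|\zeta|>1/2$ contributes at most $C_p\epsilon_L\sigma^2=o(\sigma^2)$. \qed

\section*{Appendix D: Proof of Theorem~\ref{th:test}}

Here $M=I$ and $B=(M^\ast)^{-1}$, and constants may depend on the fixed quantities in the theorem. By~\eqref{eq:mean}, $|\E T|=((R^\ast)^{-2}-1)/2\ge\|B-I\|$. The covariance of $\nabla X$ is $H_B(r)=BH(Br)B$. Put $\varphi(r)=(1+|r|)^{-2-\epsilon}$. Differentiating along the segment from $I$ to $B$ and using~\eqref{eq:decay}, we get
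\[
\|H_B(r)\|\le C\varphi(r),\qquad\|H_B(r)-H(r)\|\le C\|B-I\|\,\varphi(r).
\]
The sites are separated, so $\max_j\sum_l\varphi(s_j-s_l)\le C$. It follows that $\lambda\le C/N$, and that $v$ and $\sigma^2$ both lie in $[2/N,C/N]$.

The $n$ rotations of a site are distinct sites, so $\int_\G\varphi(s_j-\ee^{i\psi}s_j)\,d\psi\le C/n$. We have $F(\psi)=\int\tau(H_B(u-\ee^{i\psi}u))\,w(du)$. This vanishes for $B=I$, because $\tau(H(\ee^{i\phi}r))=\ee^{2i\phi}\tau(H(r))$ and $w$ is invariant under $\G$. Hence~\eqref{eq:FG} gives
\[
\eta\le C/n,\qquad\|\E\bT\|_2\le C|\E T|/\sqrt n .
\]

Suppose that $\Ne(1-R^\ast)^2\to\infty$. Then $\sqrt v=o(|\E T|)$. So $T/\E T\to1$ in probability and $\|\bT\|_2=o_P(|\E T|)$. Since $|T^\circ|\ge|T|-2\|\bT\|_2$ and the threshold is at most $(1-p)^{-1/2}\|\bT\|_2$, the power tends to one.

Suppose instead that $\Ne(1-R^\ast)^2\to\gamma<\infty$. Then $B\to I$, $\Ne|\E T|^2\to\gamma$ and $v/\sigma^2\to1$. Isserlis' formula gives
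\[
\E(T-\E T)^2=2\iint\tau(H_B(u-u'))^2\,w(du)\,w(du').
\]
For $B=I$ this integral vanishes, because a rotation by $2\pi/n$ multiplies it by $\ee^{8\pi i/n}\ne1$. So it is $o(1/N)$. Since $\lambda=o(\sqrt v)$, Appendix~B shows that $\sqrt{\Ne}\,(T-\E T)$ converges to a standard bivariate normal vector. Thus $\Ne|T|^2$ converges in law to $\chi_2^2(\gamma)$, while $S\to1$ in probability. The conditions of Lemma~\ref{lem:thr} hold. Hence $T^\circ=T+o_P(\sigma)$, and the squared threshold is at most $(1+o_P(1))\ell_p/\Ne$. This gives the stated bound on the power. \qed

\section*{Appendix E: Proof of Theorem~\ref{th:scat}}

\textit{Proof of (i).} Let $M=M^\ast$ and put $U=\int\Psi(|k|)\,\nu(dk)=\langle Z,KZ\rangle$. Then $0\le U\le\sup\Psi$ and $\E U=\tr K^2=\sigma^2/2$. So $M^\ast\notin\cC'_x$ implies $|T|^2/S>2xU$.

Since $|T|\le S$, we have $|T|^2/S\le|T|^2+|T|\,|1-S|$. Together with $\Var S\le\sigma^2$, this gives $\E(|T|^2/S)\le2\sigma^2=4\,\E U$. As $U$ is a nonnegative Gaussian quadratic form, $\E\ee^{-sU}\le(1+2s\,\E U)^{-1/2}$ for $s>0$. The choice $s=1/(2\delta\,\E U)$ gives $\Prob(U\le\delta\,\E U)\le\sqrt{\ee\delta}$. Therefore
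\[
\Prob(|T|^2/S>2xU)\le\sqrt{\ee\delta}+\frac{2}{x\delta}.
\]
Taking $\delta=2x^{-2/3}$ proves (i).

\medskip
\textit{Proof of (ii).} We have $\lambda\le\Gamma/N$ and $2/N\le\sigma^2\le2\lambda$. Hence $\lambda=o(\sigma)$ and $\sigma\to0$. By~\eqref{eq:qf}, $\Var S\le\sigma^2$ and $\Var U\le\lambda^2\sigma^2$. So $2SU/\sigma^2\to1$ in probability. Every subsequential limit of $|T|^2/\sigma^2$ is a nonnegative quadratic form $\mathcal Q$ in centered Gaussian variables with $\E\mathcal Q=1$. \citet{SB} proved that every such form satisfies $\Prob(\mathcal Q>x)\le\Prob(\chi^2_1>x)$ for $x\ge1.54$. This proves (ii).

\medskip
\textit{Proof of (iii).} For any candidate, the vector $(Z(u_j))_j$ is obtained from its value at $M^\ast$ by applying $B^t$ at each site, and $\|B\|\le1/R^\ast$. By~\eqref{eq:Sigma}, $\lambda\le C/N$. Hence $v\le2\lambda\tr K\le C/N$.

Let $r_{jl}=|u_j-u_l|$. For $j\ne l$ we have $a\le r_{jl}\le C\sqrt N$. The separation of the sites gives $N^{-2}\sum_{j\ne l}r_{jl}^{-1}\le C/\sqrt N$. Write
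\[
\Psi(k)=S/N+\langle Z,A_kZ\rangle ,
\]
where the matrix $A_k$ has zero diagonal and off-diagonal entries $J_0(kr_{jl})/N$. The matrix $A_k+I/N$ is nonnegative definite with trace one, so $\E\langle Z,A_kZ\rangle\le\E\Psi(k)\le\lambda$. From $J_0(y)^2+J_1(y)^2\le C\min(1,1/y)$ we get
\[
\|A_k\|_\HS^2+N^{-1}\|\partial_kA_k\|_\HS^2\le C\min\big(1,\ 1/(k\sqrt N)\big).
\]
Let $f(k)=\langle Z,A_kZ\rangle-\E\langle Z,A_kZ\rangle$, which tends to zero as $k\to\infty$. H\"older's inequality, \eqref{eq:qf} and the fourth moment bound give
\[
\E\sup_kf(k)^4\le4\int_0^\infty\E\,|f|^3|f'|\,dk\le C\lambda^4\sqrt N\int_0^\infty\min\big(1,\ 1/(k^2N)\big)\,dk\le C\lambda^4 .
\]
Thus $\sup\Psi=O_P(1/N)$. Also $S=O_P(1)$, and~\eqref{eq:mean} gives $|T|\ge|\zeta|/2-O_P(N^{-1/2})$. If $\sqrt N|\zeta|\to\infty$, then $\check N|T/S|^2=|T|^2/(S\sup\Psi)$ tends to infinity in probability. \qed

\end{document}
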